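\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\bTheta}{\mathbf\Theta}

\title{Sampling-Induced Feature Selection\\ from Logarithmically Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about stochastic gradient descent (SGD) is whether its noise only perturbs what a network learns or can itself do the learning. Guo, He and Morel recently expanded the expected prediction to second order in the learning rate and isolated a sampling-induced term, which is a small correction on a fixed time horizon. We follow this term to the horizon on which it dominates. We consider networks whose $d$ inputs pass through trainable gains and a linear layer of width $m$, started near a flat critical point. The weights attached to each input grow or decay at a Lyapunov exponent determined by the sampling covariance. We prove that this exponent has the sign of $m-2$, for every nondegenerate covariance. With dropout and a scalar label $y$, the exponent of input $i$ is proportional to $\E[y^2x_i^2]$. For sparse multilinear and Hermite targets with no terms of degree below three, the noise therefore switches on exactly the relevant inputs. It follows that layer-wise one-pass SGD, with the square loss and a two-layer network of constant width, learns these targets from $(\log d)^{1+\varepsilon}$ examples in nearly linear time. For a product of $s$ inputs, every correlational query algorithm has complexity $\Omega(d^s)$.
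\end{abstract}

\section{Introduction}
Interpolation formulas describe a trained model through what it has accumulated along the optimization path. Domingos~\cite{domingos} wrote the output of gradient flow as an integral of training residuals against the gradient kernel. Guo, He and Morel extended this representation to stochastic training~\cite{guo1} and then to second order~\cite{guo2}, using the modified equations of~\cite{li}. For a smooth observable $\varphi$, such as the prediction at a test point, and for $K=T/\eta$ steps with learning rate $\eta$, their formula reads
\begin{equation}\label{eq:source}
\E\varphi(\bTheta_K)=\varphi(\bTheta_0)+\E\int_0^T\Big[-\underbrace{\nabla\varphi^\top\nabla L}_{\text{path kernel}}-\frac\eta2\underbrace{\nabla\varphi^\top\nabla^2L\,\nabla L}_{\text{curvature}}+\frac\eta2\underbrace{\Tr(\nabla^2\varphi\,\mathbf\Sigma)}_{\text{sampling}}\Big]dt+O(\eta^2).
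\end{equation}
Here $L$ is the loss, $\mathbf\Sigma$ is the covariance of the mini-batch gradient, and the integrand is evaluated along the approximating diffusion. The first two terms vanish with $\nabla L$. The third does not, but it is only of order $\eta$ when $T$ is fixed. The formula leaves open whether this term can ever teach the model something that the other two cannot.

Sampling noise is usually understood as a regularizer. It biases diagonal networks toward sparse solutions~\cite{haochen,pesme}, is conjectured to shrink tangent features in general~\cite{andriushchenko}, and can attract SGD to subnetworks in which units are switched off~\cite{collapse}. Ziyin et al.~\cite{ziyin} observed that the stability of such points is decided by the Lyapunov exponent of a random matrix product. Varre et al.~\cite{varre} showed that label noise lowers the rank of linear networks.

A separate literature concerns targets on which the mean gradient is uninformative. The basic example is a product $y=\prod_{i\in S}x_i$ of $s$ unknown coordinates among $d$. The gradient of the square loss sees the label only through correlations $\E[y\phi(x)]$, and learning from such correlations has complexity of order $d^s$~\cite{blum}. Online SGD with a dense first layer is conjectured to need about $d^{s-1}$ examples~\cite{leap}, and related lower bounds are proved in~\cite{benarous,barzilai}. Networks built to emulate an algorithm escape this barrier~\cite{sandon}. So do batch reuse~\cite{dandi,lee}, other losses~\cite{joshi}, and alternating updates on one example, which expose $y^2$~\cite{tsiolis}. The guarantees for these three methods require at least of order $d$ examples. Sparsity has been exploited through pruning~\cite{vural}, and through label transformations with weight perturbation~\cite{chen}. Outside gradient training, Andoni et al.~\cite{andoni} found the variables of a sparse polynomial by correlating with $y^2$. The statistic that appears below is a form of theirs.

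We show that the sampling-induced term computes this statistic for every input and amplifies it exponentially. The architecture needs a trainable gain on each input, like the gain of a normalization layer, and back-propagated vectors that span at least three dimensions. The contributions are the following.
\begin{itemize}
\item We determine the sign of the noise-induced Lyapunov exponent of a switched-off unit. It is negative for one noise direction, zero for two, and positive for three or more. This trichotomy comes from the recurrence and transience of Brownian motion.
\item We derive the growth law of the weights under discrete SGD up to times $T$ of order $\eta^{-1}\log d$. It controls all $d$ inputs at once and includes the nonlinear saturation of the weights that survive.
\item We deduce that SGD with the square loss learns a class of sparse polynomials of arbitrary fixed degree from $(\log d)^{1+\varepsilon}$ examples, for any $\varepsilon>0$. With label noise this is optimal up to $\varepsilon$. Without sampling noise, the same training run never leaves the critical point.
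\end{itemize}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} proves the three main theorems. Section~\ref{sec:impl} identifies the targets that are learned and discusses batch size and flatness, and Section~\ref{sec:concl} concludes. The appendices treat simultaneous training of all layers and prove three auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}
All limits are taken as $d\to\infty$. Constants $C,\kappa>0$ may change from line to line and never depend on $d$.

\subsection{Sparse targets}
The coordinates of $x\in\R^d$ are independent, with a common sub-Gaussian law of mean zero and variance one. The label $y\in\R^q$ has moments of all orders. There is an unknown set $S\subset\{1,\dots,d\}$ of fixed size $s$ such that $(x_S,y)$ is independent of the other coordinates. The law of $(x_S,y)$ does not depend on $d$. For quantities that take the same value at all $i\notin S$, we denote that value by the index $0$.

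\subsection{Networks with a gain layer}
For a fixed width $m$, the parameters are gains $\gamma\in\R^d$ and a matrix $W\in\R^{m\times d}$ with columns $W_i$. The model is
\[
f(x,\bTheta)=F(h,\xi),\qquad h=W(\gamma\odot x)=\sum_{i=1}^d\gamma_iW_ix_i .
\]
The head $F$ is fixed. The variable $\xi$ is independent of $(x,y)$. It may be a dropout mask~\cite{dropout}, a further input, or absent. We assume that $F(0,\xi)=0$, that $F(\cdot,\xi)$ is Lipschitz, and that it has bounded derivatives up to order three near the origin, all uniformly in $\xi$. Where $F$ is not differentiable, $DF$ denotes any bounded choice of derivative. This allows a dropout layer followed by a ReLU network of any depth with generic biases, centered at $h=0$.

Our main example is the two-layer network
\begin{equation}\label{eq:twolayer}
f(x,\bTheta)=\sum_{j=1}^ma_j\,\xi_j\,\sigma(h_j).
\end{equation}
Here $a_j\ne0$, and the $\xi_j$ are i.i.d., bounded and not constant. The activation and each of its derivatives are bounded, $\sigma(0)=0$, and $\sigma^{(l)}(0)\neq0$ for all $l\ge1$. One may take $\sigma(u)=\tanh(u+1)-\tanh1$, whose derivatives at zero are nonzero integer polynomials in the transcendental number $\tanh1$.

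We train with the loss $\frac12|y-f|^2$, fresh mini-batches of fixed size $B$, learning rate $\eta$, and weight decay coefficient $\mu\eta$. The constant $\mu\ge0$ may be zero. Group the parameters into blocks $\theta_i=(\gamma_i,W_i)\in\R^{1+m}$, and set
\[
v(h)=DF(h,\xi)^\top\big(y-F(h,\xi)\big),\qquad J(g)=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}\quad(g\in\R^m).
\]
If $g_i^n$ is the average of $x_iv(h)$ over batch $n$, the SGD step is exactly
\begin{equation}\label{eq:sgd}
\theta_i^{n+1}=(1-\mu\eta^2)\,\theta_i^n+\eta J(g_i^n)\,\theta_i^n .
\end{equation}
For fixed $\epsilon>0$ and $A\ge1$ we take
\begin{equation}\label{eq:scaling}
\eta=(\log d)^{-\epsilon},\qquad |\theta_i^0|=\alpha:=d^{-A}\quad\text{for all }i .
\end{equation}
For instance, one may start from $W=0$ and $\gamma_i=\alpha$. With $D_0=DF(0,\xi)$, define
\[
H=\E[D_0^\top D_0],\qquad \Delta_{ij}=\E\big[x_ix_j\,D_0^\top yy^\top D_0\big],\qquad \Delta_i=\Delta_{ii}.
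\]

\begin{assumption}\label{ass}
(a) Either $\E[yx_i]=0$ and $\E[yx_ix_j]=0$ for all $i,j$, or $\E_\xi F(h,\xi)=0$ for all $h$. (b) Every $\Delta_i$ is positive definite.
\end{assumption}

Part (a) says that the mean gradient has no low-order signal near $\bTheta=0$. Part (b) implies $H\succ0$. For a scalar label,
\begin{equation}\label{eq:scalar}
\Delta_i=c_iH,\qquad c_i=\E[y^2x_i^2],\qquad c_0=\E[y^2].
\end{equation}
In~\eqref{eq:twolayer}, the matrix $H=\sigma'(0)^2\,\E[(a\odot\xi)(a\odot\xi)^\top]$ is positive definite for every dropout rate in $(0,1)$.

\subsection{Lyapunov exponents}
For a single block we drop the index and write $z=(\gamma,W)\in\R\times\R^m$.

\begin{definition}[Sampling-induced exponent]
Let $G_t$ be a Brownian motion in $\R^m$ with covariance $\Delta\succ0$. Let $Z_t=M_tZ_0$ solve the It\^o equation
\begin{equation}\label{eq:linear}
dZ_t=J(dG_t)Z_t,\qquad\text{that is,}\qquad d\gamma=\langle W,dG\rangle,\quad dW=\gamma\,dG .
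\end{equation}
Its generator and its exponent are
\[
\cL_\Delta V(z)=\frac12\sum_{a,b=1}^m(\Delta)_{ab}\,D^2V(z)[J(e_a)z,J(e_b)z],\qquad \Lambda(\Delta)=\lim_{t\to\infty}\frac1t\E\log\|M_t\| .
\]
\end{definition}

For a function $V$ of the block $\theta_i$, the sampling term in~\eqref{eq:source} equals $(\eta/B)\cL_{\Delta_i}V$ to leading order near $\bTheta=0$. Thus~\eqref{eq:linear} is the dynamics generated by that term alone. We use the following classical result.

\begin{lemma}[{\cite{fk}; see also~\cite[Theorem 4.28]{bq}}]\label{lem:fk}
Let $Y_1,Y_2,\dots$ be i.i.d.\ invertible matrices with $\E\log^+\|Y_1^{\pm1}\|<\infty$. Suppose that no nonzero proper subspace is almost surely invariant under $Y_1$. Then $\frac1n\E\log|Y_n\cdots Y_1z|$ converges to $\lim_n\frac1n\E\log\|Y_n\cdots Y_1\|$, uniformly over unit vectors $z$.
\end{lemma}

\section{Main Results}\label{sec:main}
The argument has three stages.
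\begin{itemize}
\item We find the sign of $\Lambda(\Delta)$ (Theorem~\ref{thm:sign}).
\item We show that these exponents govern discrete, nonlinear SGD (Theorem~\ref{thm:growth}).
\item We show that the features which survive suffice to fit the target (Theorem~\ref{thm:learn}).
\end{itemize}

\subsection{The sign of the sampling-induced exponent}

\begin{theorem}[Sign law]\label{thm:sign}
Let $\Delta\in\R^{m\times m}$ be positive definite, with extreme eigenvalues $\nu_{\min}$ and $\nu_{\max}$. Then $\Lambda(c\Delta)=c\Lambda(\Delta)$ for all $c>0$, and
\[
\Lambda(\Delta)=-\frac\Delta2\ \text{ if }m=1,\qquad \Lambda(\Delta)=0\ \text{ if }m=2,\qquad \Lambda(\Delta)\ge\frac{\nu_{\min}^2}{20\,\nu_{\max}}\ \text{ if }m\ge3 .
\]
\end{theorem}

\begin{proof}
Homogeneity follows by rescaling time. For $m=1$, the flow multiplies the coordinates $\gamma\pm W$ by $\exp(\pm G_t-\Delta t/2)$, which gives the first value.

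Let $m\ge2$. By Lemma~\ref{lem:corrector}, $\Lambda(\Delta)=\lim t^{-1}\E\log|Z_t|$ along the integers, for any $Z_0\neq0$. Put $u=\Delta^{-1/2}W$ and $Q=|W|^2-\gamma^2$. In terms of the standard Brownian motion $\mathsf b=\Delta^{-1/2}G$, It\^o's formula gives
\begin{equation}\label{eq:white}
du=\gamma\,d\mathsf b,\qquad d\gamma=\langle\Delta u,d\mathsf b\rangle,\qquad dQ=(\gamma^2\Tr\Delta-W^\top\Delta W)\,dt .
\end{equation}
Start from $\gamma=0$ and $|W|=1$. Since $\dot Q\ge-\nu_{\max}Q$, we have $Q>0$ at all times. Hence $|u|$ and $|Z|$ stay within constant factors of each other. Applying It\^o's formula to $\log|u|$ yields
\begin{equation}\label{eq:polya}
\E\log|u_t|=\log|u_0|+\frac{m-2}2\int_0^t\E\frac{\gamma_r^2}{|u_r|^2}\,dr .
\end{equation}
This proves $\Lambda(\Delta)=0$ for $m=2$.

For $m\ge3$, let $e=1/(10\nu_{\max})$ and $P=|u|^2+e\gamma^2$. Then $|u+e\Delta u|^2\le1.21P$. By~\eqref{eq:white}, the drift of $\log P$ is
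\[
\frac{m\gamma^2+e|\Delta u|^2}{P}-\frac{2\gamma^2|u+e\Delta u|^2}{P^2}\ \ge\ \frac{0.58\,\gamma^2+e\nu_{\min}^2|u|^2}{e\gamma^2+|u|^2}\ \ge\ e\nu_{\min}^2 .
\]
Its martingale part has bounded volatility, and $P$ is comparable to $|Z|^2$. Therefore $2\Lambda(\Delta)\ge e\nu_{\min}^2$.
\end{proof}

The first equation in~\eqref{eq:white} explains the threshold. After whitening, the outgoing weights are an $m$-dimensional Brownian motion run on the clock $\int\gamma^2dt$. In dimension one this motion hits the origin, in dimension two it is recurrent without hitting it, and from dimension three on it escapes.

\subsection{The growth law of SGD}
We now return to~\eqref{eq:sgd}. Write $\E_n$ for expectation given the first $n$ steps, and put
\[
z_i=\theta_i/\sqrt\eta,\qquad \omega=\sum_{j=1}^d|\gamma_j||W_j|,\qquad R=\eta^{-1/100}.
\]
For a function $V$ of $z=(\gamma,W)\neq0$, define
\begin{align*}
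\cG_iV(z)&=\tfrac1B\cL_{\Delta_i}V(z)-\big\langle J(\gamma HW)z+\mu z,\nabla V(z)\big\rangle,\\
[V](z)&=\max_{0\le l\le3}\ \sup_{|z'-z|\le\sqrt\eta|z|}|z|^l\,\|D^lV(z')\| .
\end{align*}
The next lemma is a one-step version of~\eqref{eq:source}. Its remainder is relative to the size of the observable, so it can be iterated over long horizons.

\begin{lemma}[One-step formula]\label{lem:step}
Suppose that Assumption~\ref{ass} holds and that $\omega\le\eta^{3/4}$ at step $n$. Then, for all $i,j$ and every $r\ge1$,
\begin{equation}\label{eq:moments}
\E_ng_i^n=-\gamma_iHW_i+O(\eta^{3/2}),\qquad \E_n[g_i^ng_j^{n\top}]=\tfrac1B\Delta_{ij}+O(\eta^{3/4}),\qquad \E_n|g_i^n|^r\le C_r .
\end{equation}
If $z_i^n\ne0$ and $V\in C^3(\R^{1+m}\setminus\{0\})$, then
\begin{equation}\label{eq:step}
\E_n\big[V(z_i^{n+1})\mathbf 1_{|g_i^n|\le R}\big]=V(z_i^n)+\eta^2\,\cG_iV(z_i^n)+O(\eta^{5/2})\,[V](z_i^n).
\end{equation}
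\end{lemma}

\begin{proof}
The conditions on $F$ give $|v(h)-v(0)|\le C(1+|y|)|h|$ and
\[
v(h)=D_0^\top y+\big(D^2F(0,\xi)h\big)^\top y-D_0^\top D_0h+O\big((1+|y|)|h|^2\big)
\]
for all $h$. Near the origin this is Taylor's formula, and elsewhere it follows from the Lipschitz bound. Minkowski's inequality gives $\|h\|_{L^r}\le C_r\omega$. Multiply the expansion by $x_i$ and take expectations. The first two terms vanish by Assumption~\ref{ass}(a), the third contributes $-\gamma_iHW_i$, and the remainder is $O(\omega^2)$. The other claims in~\eqref{eq:moments} follow from the bound on $v(h)-v(0)$ and independence within the batch.

Write $z_i^{n+1}=z_i^n+Ez_i^n$ with $E=\eta J(g_i^n)-\mu\eta^2I$. On $\{|g_i^n|\le R\}$ we have $\|E\|\le\sqrt\eta$. The complement has probability $O(\eta^r)$ for every $r$, so the truncation does not affect~\eqref{eq:moments}. Expand $V$ to second order and use~\eqref{eq:moments}. The product $\gamma_iW_i$ is $\eta$ times the corresponding product for $z_i$, so the terms of order $\eta^2$ add up to $\eta^2\cG_iV$. The Taylor remainder is at most $C\,\E_n\|E\|^3\,[V]=O(\eta^3)[V]$.
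\end{proof}

We measure time and size on logarithmic scales, and define
\[
\tau_n=\frac{n\eta^2}{\log(1/\alpha)},\qquad \ell_i(n)=\frac{\log|\theta_i^n|}{\log(1/\alpha)},\qquad \lambda_i=\frac{\Lambda(\Delta_i)}B-\mu .
\]

\begin{theorem}[Growth law]\label{thm:growth}
Let Assumption~\ref{ass} hold. Fix $\delta>0$ and $\bar\tau>0$ with $\lambda_0\bar\tau<1$, and let $N$ be the last step with $\tau_N\le\bar\tau$. If the constant $A$ in~\eqref{eq:scaling} is large enough, then with probability tending to one, for all $n\le N$,
\begin{align}
&\big|\ell_i(n)-\min(0,\lambda_i\tau_n-1)\big|\le\delta&&\text{for all }i\in S,\label{eq:rel}\\
&\ell_i(n)\le\lambda_0\tau_n-1+\delta\quad\text{and}\quad|\theta_i^n|\le1/d&&\text{for all }i\notin S.\label{eq:null}
\end{align}
Moreover, let $i\in S$ satisfy $\lambda_i\bar\tau>1$. Then $\log|z_i^n|$ is bounded in probability along any deterministic sequence $n\le N$ with $\tau_n\to\bar\tau$.
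\end{theorem}

The proof turns small powers of a corrected norm into Lyapunov functions, following the method of Khasminskii~\cite{khas} and Baxendale~\cite{bax}.

\begin{proof}
Note that $N=O((\log d)^{1+2\epsilon})$ is bounded by a power of $1/\eta$. We may reduce $\delta$ so that $1-\lambda_0\tau\ge\delta$ on $[0,\bar\tau]$. Let $\zeta$ be the first step $n$ at which
\[
\max_{i\notin S}|\theta_i^n|>1/d,\qquad\text{or}\qquad\max_{i\in S}|z_i^n|>R,\qquad\text{or}\qquad\max_{i\in S}|g_i^{n-1}|>R .
\]
For $n<\zeta$ we have $\omega\le1/d+s\eta R^2\le\eta^{3/4}$, so Lemma~\ref{lem:step} applies.

Put $\delta'=\delta/(12\bar\tau)$. Lemma~\ref{lem:corrector} provides smooth functions $\varphi_i$ such that $\varphi_i-\log|z|$ is homogeneous of degree zero and $|\cL_{\Delta_i}\varphi_i-\Lambda(\Delta_i)|\le\delta'$. At most $s+1$ different functions are needed. Let $V_i^\pm=e^{\pm p\varphi_i}$. These are comparable to $|z|^{\pm p}$, and $[V_i^\pm]\le CV_i^\pm$. Also $\langle z,\nabla\varphi_i\rangle=1$, and $|z||\nabla\varphi_i|$ is bounded. For a small enough $p\in(0,1]$, chosen independently of $A$, it follows that
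\begin{equation}\label{eq:gen}
\cG_iV_i^\pm\le p\big(\pm\lambda_i+2\delta'+C|z|^2\big)V_i^\pm .
\end{equation}

\emph{Step 1: upper bounds on small blocks.} Fix any $i$, and let $\zeta_i$ be the first step with $|\theta_i^n|>1/d$. Extend $V_i^+$ by zero at the origin. For $n<\zeta\wedge\zeta_i$ we have $|z_i^n|=o(1)$. By the moment bounds in~\eqref{eq:moments}, the event $\{|g_i^n|>R\}$ contributes $O(\eta^3)V_i^+(z_i^n)$ to $\E_nV_i^+(z_i^{n+1})$. Hence~\eqref{eq:step} and~\eqref{eq:gen} give
\[
\E_nV_i^+(z_i^{n+1})\le e^{p(\lambda_i+3\delta')\eta^2}V_i^+(z_i^n).
\]
Iterating, we obtain
\[
\E\big[|\theta_i^n|^p;\ n\le\zeta\wedge\zeta_i\big]\le C\alpha^{p(1-\lambda_i\tau_n-\delta/4)}.
\]
Take $A\ge8/(p\delta)$. By Markov's inequality, the event
\[
n\le\zeta\wedge\zeta_i\quad\text{and}\quad|\theta_i^n|>\alpha^{1-\lambda_i\tau_n-\delta/2}
\]
has probability at most $Cd^{-2}$. With probability tending to one, it occurs for no $i\le d$ and no $n\le N$. The steps with $1-\lambda_i\tau_n\ge\delta$ form an initial interval. On this interval the threshold is at most $\alpha^{\delta/2}\le1/d$, so $\zeta_i$ is not reached up to and including time $\zeta$. Thus
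\begin{equation}\label{eq:upper}
|\theta_i^n|\le\alpha^{1-\lambda_i\tau_n-\delta/2}\le1/d\qquad\text{whenever }n\le\zeta\wedge N\text{ and }1-\lambda_i\tau_n\ge\delta .
\end{equation}
In particular, the first condition defining $\zeta$ does not stop the process by step $N$.

\emph{Step 2: saturation.} Let $i\in S$, and let $U$ be the quartic polynomial of Lemma~\ref{lem:confine}. On $\{|z|\le2R\}$, its derivatives are $O(R^3)$. It therefore varies by $o(1)$ over distances at most $\sqrt\eta R$. Since $U\ge1$, we get $[U^r]\le C_rR^{12}U^r$ on $\{|z|\le R\}$. The remainder in~\eqref{eq:step} is then $o(\eta^2)U^r$. For $n<\zeta$, Lemma~\ref{lem:confine} gives
\[
\E_n\big[U^r(z_i^{n+1})\mathbf 1_{|g_i^n|\le R}\big]\le(1-\kappa_r\eta^2)U^r(z_i^n)+C_r\eta^2 .
\]
Because $\{n+1<\zeta\}\subset\{n<\zeta,\ |g_i^n|\le R\}$, induction yields
\begin{equation}\label{eq:tight}
\sup_n\E\big[U^r(z_i^{n+1});\ n<\zeta,\ |g_i^n|\le R\big]\le C_r .
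\end{equation}
Now $U\ge|z|^2$. By~\eqref{eq:moments} and~\eqref{eq:tight}, the second or third condition stops the process by step $N$ with probability at most $C_rNR^{-2r}$. This tends to zero for large $r$, so $\PP(\zeta\le N)\to0$.

Together with~\eqref{eq:upper}, this proves~\eqref{eq:null}. It also proves the upper bound in~\eqref{eq:rel} when $1-\lambda_i\tau_n\ge\delta$. In the remaining case that bound follows from $|\theta_i^n|\le\sqrt\eta R\le1$.

\emph{Step 3: lower bounds.} For $i\in S$, let $b_n=\E[V_i^-(z_i^n);\ n<\zeta]$. We have $|z|^2V_i^-\le CU$. Hence~\eqref{eq:step}, \eqref{eq:gen} and~\eqref{eq:tight} imply
\begin{equation}\label{eq:neg}
b_{n+1}\le e^{-p(\lambda_i-3\delta')\eta^2}b_n+C\eta^2,\qquad b_0\le C\alpha^{-p}.
\end{equation}
Summing this recursion and using $N\eta^2=O(\log d)$ gives
\[
\E\big[|\theta_i^n|^{-p};\ n<\zeta\big]\le(\log d)^C\alpha^{-p((1-\lambda_i\tau_n)_++\delta/4)} .
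\]
Markov's inequality and a union bound over $n\le N$ prove the lower bound in~\eqref{eq:rel}.

Finally, suppose that $\lambda_i\bar\tau>1$. The derivation of~\eqref{eq:neg} places no further condition on $A$. We may thus repeat it with $\delta'$ so small that $(\lambda_i-3\delta')\bar\tau>1$, and with the corresponding $\varphi_i$ and $p$. Then $b_n\le C$ when $\tau_n\to\bar\tau$. This bounds $1/|z_i^n|$ in probability, and~\eqref{eq:tight} bounds $|z_i^n|$.
\end{proof}

The three parts of $\cG_i$ play different roles.
\begin{itemize}
\item \textit{Sampling-induced term.} It is the only source of growth. For a scalar label, \eqref{eq:scalar} gives $\lambda_i=c_i\Lambda(H)/B-\mu$. When $m\ge3$, the inputs with the largest $c_i$ are switched on first. When $m=1$ they are the first to die, and when $m=2$ all the exponents coincide.
\item \textit{Path-kernel term.} At this order it carries no information about the label. It penalizes the variance of the output, and so halts the growth at $|\theta_i|\asymp\sqrt\eta$. Inputs with different exponents therefore end at the same scale.
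\item \textit{Weight decay.} It lowers every exponent by $\mu$ and acts as a selection threshold.
\end{itemize}

\subsection{Learning from logarithmically many examples}
Consider the network~\eqref{eq:twolayer}, and let $f_*(x)=\E[y\mid x]$. As is common in the analysis of feature learning~\cite{leap,lee}, we fit the output layer in a second stage. After the $N$ steps of Theorem~\ref{thm:growth}, freeze $(\gamma,W)$, remove the mask and add an output bias $a_0$. Run $N'=\lceil\eta^{-4k-1}\rceil$ steps of one-pass SGD on $(a_0,a)$, with batch size one and learning rate $\eta'=N'^{-1/2}$. Here $k\ge1$ is a fixed integer. Let $\hat f$ be the network with the averaged output weights, and let $\E'$ denote expectation over this second stage.

\begin{theorem}[Learning by sampling noise]\label{thm:learn}
Suppose that the coordinates of $x$ have a density, that Assumption~\ref{ass} holds for~\eqref{eq:twolayer}, and that
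\begin{equation}\label{eq:gap}
\E[y^2x_i^2]>\E[y^2]\qquad\text{for every }i\in S .
\end{equation}
Let $m\ge\max\{3,\binom{s+k}k\}$. Choose $\mu\ge0$ and $\bar\tau>0$ with $\lambda_0\bar\tau<1<\lambda_i\bar\tau$ for all $i\in S$; such a choice exists already with $\mu=0$. If $A$ is large enough, then
\[
\PP\big(\{i:|\theta_i^N|>1/d\}=S\big)\to1,\qquad \E'\|\hat f-f_*\|_{L^2}^2\le\min_{\deg P\le k}\|P(x_S)-f_*\|_{L^2}^2+o_{\PP}(1).
\]
For $\epsilon\le1/(4k+1)$, the whole procedure uses $O((\log d)^{1+2\epsilon})$ examples and $O(d(\log d)^{1+2\epsilon})$ operations.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sign} gives $\Lambda(H)>0$. For $\mu=0$, condition~\eqref{eq:gap} thus implies $\lambda_i>\lambda_0>0$ on $S$, and a suitable $\bar\tau$ exists. Recovery of $S$ follows from Theorem~\ref{thm:growth}.

Let $u_j=\eta^{-1}(\gamma_i^NW_{ji}^N)_{i\in S}\in\R^s$ for $j\le m$. By Theorem~\ref{thm:growth}, these vectors are bounded in probability. With probability tending to one,
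\begin{equation}\label{eq:hj}
\|h_j-\eta\langle u_j,x_S\rangle\|_{L^2}\le1/d .
\end{equation}
Consider the square matrix $(u_j^\beta)$, indexed by the multi-indices with $1\le|\beta|\le k$ and by $j\le\binom{s+k}k-1$. Its determinant is a polynomial in $(z_i^N)_{i\in S}$. This polynomial is nonzero, because distinct monomials are linearly independent.

Since $x_S$ has a density, the block matrix $(\Delta_{ij})_{i,j\in S}=\E[y^2x_Sx_S^\top]\otimes H$ is positive definite. Lemma~\ref{lem:density} then shows that every subsequential limit law of $(z_i^N)_{i\in S}$ has a density. The zero set of a nonzero polynomial is Lebesgue null. Hence $(u_j^\beta)$ is invertible with probability tending to one, and its inverse is bounded in probability.

Let $P$ attain the minimum in the statement. As $\sigma^{(l)}(0)\ne0$, matching coefficients gives weights $a^*=(a_0^*,\dots,a_m^*)$ with
\[
a_0^*+\sum_{j=1}^ma_j^*\sum_{l=1}^k\frac{\sigma^{(l)}(0)}{l!}\eta^l\langle u_j,x_S\rangle^l=P(x_S),\qquad|a^*|=O_\PP(\eta^{-k}).
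\]
Put $\Phi=(1,\sigma(h_1),\dots,\sigma(h_m))$. Taylor's formula and~\eqref{eq:hj} yield
\begin{equation}\label{eq:approx}
\|\langle a^*,\Phi\rangle-P\|_{L^2}=O_\PP\big(\eta^{-k}(\eta^{k+1}+1/d)\big)=o_\PP(1).
\end{equation}

Now condition on the first stage. The risk $\mathcal R(a)=\E(y-\langle a,\Phi\rangle)^2$ is convex, and $|\Phi|^2\le C$. The iterates $a^t$ of the second stage therefore satisfy
\[
\E'|a^{t+1}-a^*|^2\le\E'\big[|a^t-a^*|^2-\eta'\big(\mathcal R(a^t)-\mathcal R(a^*)\big)+C\eta'^2\mathcal R(a^t)\big].
\]
Sum over $t<N'$ and apply Jensen's inequality to the average $\bar a$. This gives
\[
(1-C\eta')\,\E'\mathcal R(\bar a)\le\mathcal R(a^*)+\frac{|a^0-a^*|^2}{\sqrt{N'}}=\mathcal R(a^*)+O_\PP(\sqrt\eta).
\]
Subtracting $\E(y-f_*)^2$ and using~\eqref{eq:approx} proves the risk bound. The procedure uses $BN+N'$ examples, and each costs $O(d)$ operations.
\end{proof}

\section{Implications of the Growth Law}\label{sec:impl}

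\subsection{Sampling noise measures influence}
For standard hard targets, the gap in~\eqref{eq:gap} is a multiple of the influence $\E(\partial_if_*)^2$ of input $i$.

\begin{corollary}\label{cor:targets}
Let $y=f_*(x_S)+\text{noise}$, where the noise is centered and independent of $x$. Let $f_*$ be a polynomial of degree $k$ that depends on every coordinate in $S$. Suppose that one of the following holds.
\begin{enumerate}
\item The coordinates have a symmetric density, $f_*$ is multilinear, and all its monomials have degree at least three.
\item The coordinates are Gaussian, and $f_*$ is a linear combination of Hermite polynomials of total degree exactly $k\ge3$.
\end{enumerate}
Then Theorem~\ref{thm:learn} applies with ordinary dropout at any rate in $(0,1)$, and $\|\hat f-f_*\|_{L^2}\to0$ in probability.
\end{corollary}

\begin{proof}
In both cases $y$ is orthogonal to all polynomials of degree at most two, so Assumption~\ref{ass} holds. In the first case, write $f_*=f_0+x_i\partial_if_*$, where neither $f_0$ nor $\partial_if_*$ involves $x_i$. Then
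\[
c_i-c_0=(\E x_i^4-1)\,\E(\partial_if_*)^2>0 .
\]
In the second case, $f_*$ is orthogonal to $\partial_i^2f_*$. Gaussian integration by parts gives
\[
c_i-c_0=\E\,\partial_i^2(f_*^2)=2\,\E(\partial_if_*)^2>0.\qedhere
\]
\end{proof}

The factor $\E x_i^4-1$ vanishes only for uniform $\pm1$ inputs. In that case a monomial is a parity, which is hard for all statistical query algorithms~\cite{blum}.

Two changes extend the conclusion to \emph{every} sparse polynomial of Gaussian inputs, up to any fixed accuracy. First, let the $\xi_j$ be random signs, so that Assumption~\ref{ass}(a) holds for all targets. Second, feed the network $\psi(x_i)$ in place of $x_i$, where $\psi$ is the normalization to unit variance of
\[
t\mapsto\iota t+\operatorname{sign}(t)(|t|-b)_+ .
\]
Indeed, for a relevant input, $\E[y^2\mid x_i=t]$ is a polynomial that tends to $+\infty$ as $|t|\to\infty$. So~\eqref{eq:gap} holds for the new inputs when $b$ is large and $\iota>0$ is then small. These inputs are sub-Gaussian, have a density, and determine $x$. Polynomials in them are thus dense in $L^2$, and the approximation term in Theorem~\ref{thm:learn} tends to zero as $k$ grows.

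The mask serves to make $H$ nondegenerate, and a vector label can do the same. Arrange nine Gaussian inputs in a $3\times3$ array. Let the three outputs be the sums of the products along its rows, its columns and one family of wrapped diagonals. For the head $F(h)=(\sigma(h_j))_{j\le3}$, we find $\Delta_0=3\sigma'(0)^2I$ and $\Delta_i=5\sigma'(0)^2I$ on $S$. Theorems~\ref{thm:sign} and~\ref{thm:growth} then give recovery of $S$ with no dropout and no weight decay.

\subsection{Separation from first-order dynamics}
The selection disappears when the sampling-induced term is removed.

\begin{proposition}
Under Assumption~\ref{ass}, replace $g_i^n$ in~\eqref{eq:sgd} by its conditional expectation. Then $\max_i|\theta_i^n|\le2\alpha$ for all $n\le\kappa d^{2A-1}$. If $\mu>0$ and $d$ is large, then $\bTheta_n\to0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
While $\max_i|\theta_i^n|\le2\alpha$, we have $\omega\le4d\alpha^2$. The proof of Lemma~\ref{lem:step} gives $|\E_ng_i^n|\le C\omega$. Each step thus multiplies $|\theta_i|$ by at most $1-\mu\eta^2+Cd^{1-2A}$, and both claims follow.
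\end{proof}

The obstruction is not specific to this initialization. Let $y=\prod_{i\in S}x_i$ with $s\ge3$. Consider any deterministic algorithm that queries $\E[y\phi(x)]$ for functions with $\E\phi^2\le1$ and receives answers within a tolerance $\rho$. The $\binom ds$ possible targets are orthonormal. By Bessel's inequality, the answer $0$ rules out at most $\rho^{-2}$ of them. Identifying $S$ therefore requires
\[
\frac{\text{number of queries}}{\rho^2}\ \ge\ \binom ds-1,
\]
which is the classical bound of~\cite{blum}. The run in Theorem~\ref{thm:learn} evaluates only $d\,(\log d)^{O(1)}$ gradient coordinates, each on a batch of constant size. Thus the difference between a stochastic gradient and its mean carries the information that is learned.

The number of examples is close to optimal. With Gaussian label noise, each example carries $O(1)$ bits about $S$, so Fano's inequality requires $\Omega(\log d)$ examples from any algorithm.

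\subsection{Batch size, weight decay and flatness}
Let the label be scalar, let $m\ge3$, and write $\lambda_{\rm wd}=\mu\eta$ for the weight decay coefficient. Input $i$ has a positive exponent exactly when
\[
\frac\eta B\,\Lambda(H)\,\E[y^2x_i^2]>\lambda_{\rm wd}.
\]
For fixed positive weight decay, each input thus has a critical batch size. If $B$ exceeds all of them, every block decays. If $B$ lies above the critical value of the irrelevant inputs and below those of the relevant ones, the support is selected for every sufficiently large $\bar\tau$. For a product of Gaussian inputs, these critical values differ by a factor of three.

Formula~\eqref{eq:source} is interpreted in~\cite{guo2} as a pressure of small batches toward flat regions. The sign law marks a limit of this interpretation. Under Assumption~\ref{ass}, the gradient and the Hessian of the expected loss both vanish at $\bTheta=0$. With weight decay, this point is even a strict local minimizer. For $m\ge3$, it is the small batches that leave it and the large batches that stay.

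\section{Conclusion}\label{sec:concl}
On horizons of order $\eta^{-1}\log d$, the sampling-induced term can decide which inputs a network uses. It shrinks a switched-off unit when the noise has one direction and revives it when the noise has three or more. The rate of revival depends on the squared label. This lets SGD find high-degree interactions from nearly logarithmically many examples.

Our results assume independent coordinates, fixed sparsity and small initialization, and the output layer is fitted in a second stage. For vector labels, Theorem~\ref{thm:growth} reduces selection to a comparison of the numbers $\Lambda(\Delta_i)$. We do not know whether $\Lambda$ is increasing in the positive semidefinite order when $m\ge3$. Strict monotonicity would extend support recovery without dropout to all vector labels with components as in Corollary~\ref{cor:targets}, provided Assumption~\ref{ass} holds and $D_0$ is invertible.

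\appendix
\section{Simultaneous training of all layers}
The output weights need not be frozen during selection.

\begin{proposition}
In~\eqref{eq:twolayer}, update $a$ together with $(\gamma,W)$, at the same learning rate and with no weight decay on $a$. If $\epsilon\ge4$, then Theorem~\ref{thm:growth} and the recovery and risk statements of Theorem~\ref{thm:learn} remain true, with $H$ and $\Delta_{ij}$ evaluated at the initial $a$. The number of examples is $(\log d)^{O(1)}$.
\end{proposition}

\begin{proof}
Add the condition $|a^n-a^0|>\eta^{1/5}$ to the definition of $\zeta$. Before $\zeta$, the matrices $H$ and $\Delta_{ij}$ change by $O(\eta^{1/5})$. The remainder in~\eqref{eq:step} becomes $O(\eta^{2+1/5}R^2)[V]$. Since $\eta^{1/5}R^{14}\to0$, all the proofs go through, provided the new condition does not stop the process.

By Assumption~\ref{ass}(a), $\E_n[(y-f)\xi_j\sigma(h_j)]=O(\omega^2)$. Before $\zeta$, an increment of $a$ therefore has conditional mean $O(\eta^{5/2})$ and conditional second moment $O(\eta^{7/2})$. For $\epsilon\ge4$ we have $N=O(\eta^{-9/4})$. The total drift is $O(\eta^{1/4})$ and the total variance is $O(\eta^{5/4})$. By Doob's inequality, the new condition stops the process by step $N$ with probability tending to zero.
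\end{proof}

\section{Lemmas}

\begin{lemma}[Corrected logarithm]\label{lem:corrector}
Let $\Delta\succ0$. Then $T^{-1}\E\log|M_Tz|\to\Lambda(\Delta)$ along the integers, uniformly over unit vectors $z$. For every $\delta'>0$, there is a smooth function $\varphi$ on $\R^{1+m}\setminus\{0\}$ such that $\varphi-\log|z|$ is homogeneous of degree zero and $|\cL_\Delta\varphi-\Lambda(\Delta)|\le\delta'$.
\end{lemma}

\begin{proof}
The matrices $M_t$ and $M_t^{-1}$ solve linear equations with constant coefficients, so they have moments of all orders. If $m=1$, then $\big|\log|M_tz|+\Delta t/2\big|\le|G_t|$ for unit $z$, and the first claim follows.

For $m\ge2$ we apply Lemma~\ref{lem:fk} to the increments of the flow over unit time intervals. Suppose that a subspace $\mathcal E$ is almost surely invariant under $M_1$. For $z\in\mathcal E$ and $z'\perp\mathcal E$, the martingale $\langle z',M_tz\rangle$ vanishes at $t=1$, and hence on $[0,1]$. The derivative of its quadratic variation at $t=0$ is then zero, so $\langle z',J(g)z\rangle=0$ for all $g$. Thus $\mathcal E$ is invariant under every $J(g)$.

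Now $J(e_1)^2J(e_2)^2$ is the projection on the $\gamma$-axis. If $z\neq0$, then $z$ or some $J(g)z$ has a nonzero $\gamma$-component. A nonzero $\mathcal E$ therefore contains $(1,0)$, and then contains every $(0,g)=J(g)(1,0)$. So it is the whole space, and the first claim follows.

For the second claim, set $\varphi(z)=T^{-1}\int_0^T\E\log|M_tz|\,dt$. The moment bounds justify differentiation under the expectation. The backward Kolmogorov equation gives
\[
\cL_\Delta\varphi(z)=T^{-1}\,\E\log\big(|M_Tz|/|z|\big),
\]
and it suffices to take $T$ large.
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
Let $Q=|W|^2-\gamma^2$ and $U=1+Q^2+K|z|^2$. If $K\ge1$ is large enough, then for every $i$ and every integer $r\ge1$,
\[
\cG_iU^r\le-\kappa_rU^r+C_r .
\]
\end{lemma}

\begin{proof}
For all $g\in\R^m$,
\[
\langle J(g)z,\nabla Q\rangle=0,\qquad\langle J(g)z,\nabla|z|^2\rangle=4\gamma\langle g,W\rangle .
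\]
Using $\mu\ge0$ and $\Delta_i\succ0$, we obtain
\begin{align*}
\cG_iQ^2&\le\tfrac2BQ\,(\gamma^2\Tr\Delta_i-W^\top\Delta_iW)\le-\kappa|z|^4+C\gamma^2|W|^2,\\
\cG_i|z|^2&\le-4\gamma^2W^\top HW+C|z|^2 .
\end{align*}
Since $H\succ0$, a large $K$ gives $\cG_iU\le-\kappa|z|^4+C$. Moreover, $\langle J(e_a)z,\nabla U\rangle^2\le C|z|^4\le CU|z|^2$. The chain rule then yields
\[
\cG_iU^r\le rU^{r-1}\big(-\kappa|z|^4+C_r|z|^2+C\big).
\]
The claim follows because $U\le C(1+|z|^4)$.
\end{proof}

The last lemma uses two standard results.

The first is the diffusion approximation theorem~\cite[Theorem 7.4.1]{ek}. Consider semimartingales whose initial laws converge. Suppose that, up to the exit from each ball, their maximal jumps and those of their predictable drifts vanish in $L^2$, and those of their predictable covariations vanish in $L^1$. Suppose also that the drifts and covariations approach, in probability, the time integrals of continuous coefficients whose martingale problem is well posed. Then the processes converge in law to the solution of that problem.

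The second is H\"ormander's theorem~\cite{hormander}. Consider a diffusion on an open set with smooth generator $X_0+\frac12\sum_lY_l^2$. If the $Y_l$ and their iterated brackets with $X_0$ and with each other span every tangent space, then its law at each positive time has a density.

\begin{lemma}[Nondegenerate limit]\label{lem:density}
In Theorem~\ref{thm:growth}, suppose that $m\ge2$, that $\lambda_i\bar\tau>1$ for all $i\in S$, and that $(\Delta_{ij})_{i,j\in S}\succ0$. Then $(z_i^N)_{i\in S}$ is tight, and each of its subsequential limit laws has a density.
\end{lemma}

\begin{proof}
Let $n_0=N-\lceil\eta^{-2}\rceil$ and $\mathcal O=(\R^{1+m}\setminus\{0\})^s$. By Theorem~\ref{thm:growth}, $(z_i^{n_0})_{i\in S}$ is tight in $\mathcal O$. Pass to a subsequence along which it converges in law. Run the process from $n_0$ on the clock $\eta^2(n-n_0)$, and stop it at $\zeta$. The stopping has an effect with probability tending to zero. By~\eqref{eq:sgd} and~\eqref{eq:moments}, the diffusion approximation theorem applies, with limit
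\begin{equation}\label{eq:limit}
dZ_i=-\big(J(\gamma_iHW_i)+\mu\big)Z_i\,dt+J(dG_i)Z_i,\qquad Z_i=(\gamma_i,W_i),\quad i\in S .
\end{equation}
The Brownian motions $G_i$ have cross-covariances $\Delta_{ij}/B$. The problem is well posed, because the coefficients are polynomial and Lemma~\ref{lem:confine} excludes explosion. Each block solves a linear equation with continuous adapted coefficients, so the solution stays in $\mathcal O$.

It remains to check the bracket condition on $\mathcal O$. The joint covariance is positive definite. Hence the noise fields are invertible constant linear combinations of the fields $X_a=\gamma\,\partial_{W_a}+W_a\partial_\gamma$, each acting on a single block. The Stratonovich drift $X_0$ is a sum of fields that each involve a single block. We may therefore work in one block $i$, with coordinates $W_a$ in which $\Delta_i=\operatorname{diag}(\nu_a)$.

The $X_a$ and the rotations $[X_a,X_b]$ span the hyperplane $\ker dQ$ at every $z\neq0$. If $\gamma\neq0$, the $X_a$ alone do so. If $\gamma=0$, they span the $\gamma$-axis and the rotations span $W^\perp$. Since $X_aQ=0$, we have
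\[
X_0Q=\cG_iQ=\tfrac1B(\gamma^2\Tr\Delta_i-W^\top\Delta_iW)-2\mu Q,
\]
and consequently
\[
[X_a,[X_a,X_0]]\,Q=X_a^2X_0Q=\tfrac2B(\Tr\Delta_i-\nu_a)(\gamma^2+W_a^2).
\]
As $m\ge2$, this is positive for some $a$ whenever $z\ne0$. That bracket supplies the missing direction. By H\"ormander's theorem, the law of~\eqref{eq:limit} at time one has a density.
\end{proof}

\end{document}
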